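# Barriers Beyond the Gaussian: The Exact Robustness of ICA Treatment Effect Estimates

Claude

*Autonomous unpublished manuscript*

## Abstract

Reizinger et al. (2025) observed that Independent Component Analysis (ICA) and higher-order Orthogonal Machine Learning (OML) need the same non-Gaussianity condition to estimate a treatment effect. They asked how robust ICA is to nonlinear or misestimated confounding. With nuisance errors of size $\delta$, OML can reduce its bias to any power of $\delta$ unless the treatment noise is Gaussian. We show that ICA meets further barriers. Among estimators that whiten the data and then choose a rotation by a moment equation, the best possible bias has order $\delta^{\kappa^*}$, where $\kappa^*$ is the least weight of a Stein identity for the treatment noise. For non-Gaussian noise, FastICA attains this order if it extracts the treatment noise first. The exponent is 2 for Gaussian, 5 for gamma and 6 for Laplace noise. For generalized normal noise of shape $\beta$, it is $8/\beta-2$ when $2/\beta$ is an integer and infinite otherwise. We also prove that whitening-based ICA which ignores the causal graph retains, in the worst case, at least half the bias of least squares.

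## 1 Introduction

This work determines how much unmodeled confounding ICA can tolerate in the Partially Linear Regression (PLR) model (Robinson, 1988). The standard measure of robustness here is the power of the nuisance error $\delta$ that appears in the bias. First-order OML has bias of order $\delta^2$ (Chernozhukov et al., 2018). Higher-order OML does better exactly when the treatment noise is non-Gaussian, and it can then reach arbitrarily high powers (Mackey et al., 2018; Jin et al., 2025).

Reizinger et al. (2025) proposed reading the treatment effect from the unmixing matrix of FastICA. They proved identification under linear confounding and found good empirical accuracy under nonlinear confounding. Two of their open problems are to explain the nonlinear case and to quantify the effect of inaccurate nuisance estimates. Since ICA and OML share a moment condition, one might expect them to share their robustness as well. This expectation fails for Laplace noise, the main noise law in their nonlinear experiments.

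Our **main contributions** are the following:

- We find the exact order and leading term of the bias of FastICA, for every smooth contrast, when the treatment noise is extracted first (Thm. 3.2).
- We prove a lower bound for every estimator that whitens and then solves a moment equation, even an equation tailored to the true noise laws. FastICA matches it (Thm. 3.3).
- We compute the optimal exponent for all treatment noise families used by Reizinger et al. (Thm. 3.4, Tab. 1). For Laplace noise we also give a bound that is uniform over contrasts (Thm. 3.5).
- We give a non-asymptotic lower bound for ICA methods that consult the causal graph only after unmixing (Thm. 3.7).

## 2 Background

**Partially Linear Regression (PLR).** Covariates $X$, treatment $T$ and outcome $Y$ satisfy
$$T=g(X)+\eta,\qquad Y=\theta T+f(X)+\varepsilon,$$
where $X,\eta,\varepsilon$ are independent. The target is $\theta$.

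**Independent Component Analysis (ICA).** FastICA (Hyvärinen, 1999) returns uncorrelated, unit-variance linear components of the data, chosen with a contrast function $U$. In the deflationary version, a component $s$ and any later component $s'$ satisfy $\mathbb E[s'U'(s)]=0$. In the symmetric version, the two such expectations for each pair agree after a sign correction (Wei, 2015; Miettinen et al., 2017).

Whitening is known to have a cost. Cardoso (1994) showed that it bounds the combined accuracy of a pair of components. Closest to our work, Koldovský and Tichavský (2007) studied additive sensor noise of standard deviation $\sigma$. They found bias of order $\sigma^2$ under the orthogonality constraint and $\sigma^3$ after a one-unit FastICA refinement. The distinction between orders two and three is therefore theirs. Our results concern the exact order and its maximum. Kolesár and Plagborg-Møller (2024) and Mesters et al. (2026) describe other failures of ICA, under nonlinearity and under dependent sources.

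**Treatment Effect Estimation.** Given residuals $\tilde T,\tilde Y$ from nuisance regressions, higher-order OML solves
$$\mathbb E[(\tilde Y-\hat\theta\tilde T)\,\psi(\tilde T)]=0,\qquad \psi(x)=U'(x)-\mathbb E U'(\eta)-x\,\mathbb E U''(\eta).\tag{1}$$
Jin et al. (2025) obtain arbitrarily high orders of robustness with estimated cumulants.

### 2.1 Role of Stein Identities in ICA and OML

The condition shared by the two methods is $J_\eta(U)\neq0$, where
$$J_\eta(U)=\mathbb E[\eta U'(\eta)-U''(\eta)].$$
Stein's identity says that $J_\eta\equiv0$ exactly when $\eta$ is standard Gaussian. This underlies the Gaussian barrier of Mackey et al. (2018). Other laws satisfy Stein identities with higher derivatives and polynomial coefficients (Pike and Ren, 2014; Gaunt et al., 2019). We show that a particular class of these identities obstructs ICA, although it does not obstruct OML.

| Treatment noise | Whitened ICA | OML |
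|---|---|---|
| Gaussian | 2 | 2 |
| Gamma | 5 | $\infty$ |
| Laplace | 6 | $\infty$ |
| Generalized normal, $2/\beta\in\{3,4,\dots\}$ | $8/\beta-2$ | $\infty$ |
| Generalized normal, $2/\beta\notin\mathbb N$ | $\infty$ | $\infty$ |
| Uniform or finitely supported | $\infty$ | $\infty$ |

**Table 1: Best attainable exponent of $\delta$ in the bias.** The entry $\infty$ means that every finite exponent is attainable.

## 3 Limits of Treatment Effect Estimation with ICA

We call a function *smooth* if it is infinitely differentiable and each derivative grows at most polynomially. All contrasts are smooth.

**Assumption 3.1.** The noises $\eta,\varepsilon$ have mean zero, unit variance and finite moments of all orders. The covariates have a density.

**Definition 3.1 (Nuisance errors).** Fix estimates $\hat g$ of $\mathbb E[T\mid X]$ and $\hat q$ of $\mathbb E[Y\mid X]$. Let $\tilde T,\tilde Y$ be the centered versions of $T-\hat g(X)$ and $Y-\hat q(X)$. Then
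$$V_1:=\tilde T=\eta+u,\qquad V_2:=\tilde Y-\theta\tilde T=\varepsilon+v,$$
where the *nuisance errors* $u,v$ are mean-zero functions of $X$. They have *size* $\delta$ if $\|u\|_p,\|v\|_p\le p\delta$ for all $p\ge1$.

When $\hat g,\hat q$ are linear regressions, $u$ and $v$ are the nonlinear parts of $g$ and $f$. Both open problems thus fit this definition.

**Method summary.** ICA on the residuals looks for two unit-variance components
$$s_T=c\,(V_1-\tau V_2),\qquad s_Y=c'(V_2-\Delta V_1),\qquad c,c'>0.$$
Since $s_Y\propto\tilde Y-(\theta+\Delta)\tilde T$, the unmixing matrix reports the effect $\theta+\Delta$. Whitening supplies one equation for $(\Delta,\tau)$, and the algorithm supplies another.

**Definition 3.2 (Whitened estimator).** Let $\Phi:\mathbb R^2\to\mathbb R$ be smooth, with
$$\mathbb E\Phi(\eta,\varepsilon)=0,\qquad J_\Phi:=\mathbb E[\eta\,\partial_2\Phi(\eta,\varepsilon)-\varepsilon\,\partial_1\Phi(\eta,\varepsilon)]\ne0.$$
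The corresponding *whitened estimator* solves
$$\mathbb E[s_Ts_Y]=0,\qquad \mathbb E\Phi(s_T,s_Y)=0.\tag{2}$$
For small $\delta$ there is a unique solution near zero (Lem. A.1). Its value of $\Delta$ is denoted by $\Delta_\Phi$. We write $\mathrm{Bias}_\Phi(\delta)$ for the supremum of $|\Delta_\Phi|$ over nuisance errors of size $\delta$.

The conditions on $\Phi$ say that the truth is a simple root when $u=v=0$. The function $\Phi$ may depend on both noise laws. The versions of FastICA correspond to the following choices.

| Version | $\Phi(x,y)$ |
|---|---|
| Deflationary, treatment first | $yU'(x)$ |
| Deflationary, outcome first | $xU'(y)$ |
| Symmetric | $\operatorname{sgn}(J_\eta(U))\,yU'(x)-\operatorname{sgn}(J_\varepsilon(U))\,xU'(y)$ |

**Remark 3.1.** Reizinger et al. run FastICA on the full vector $(X,T,Y)$. Any two components with linearly independent $(T,Y)$-coefficients span the same plane as some centered pair $(T-a^\top X,\,Y-b^\top X)$. Their procedure therefore solves (2) with linear nuisance estimates chosen by the algorithm. Conversely, suppose $X$ is symmetric about zero and $u,v$ are even. Then $\mathbb E[Xs]=\mathbb E[XU'(s)]=0$ for all $s\in\operatorname{span}(V_1,V_2)$, so a deflationary solution for the pair is also one for the full vector. All our lower-bound constructions can use even $u,v$.

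### 3.1 The exact bias of FastICA

We first record the second-order behavior, which parallels the findings of Koldovský and Tichavský (2007). All proofs are in Appx. A.

**Proposition 3.1 (Second-order bias).** Every whitened estimator has $\mathrm{Bias}_\Phi(\delta)=O(\delta^2)$. If $J_\eta(U)$ and $J_\varepsilon(U)$ are nonzero, outcome-first FastICA has bias $\mathbb E[uv]+O(\delta^3)$, and symmetric FastICA has bias
$$\frac{|J_\varepsilon(U)|}{|J_\eta(U)|+|J_\varepsilon(U)|}\,\mathbb E[uv]+O(\delta^3).$$

Treatment-first FastICA behaves differently. Because $s_Y$ is centered and uncorrelated with $s_T$, its equation is equivalent to $\mathbb E[s_Y\psi(s_T)]=0$. This is the OML equation (1) with $s_T$ in place of $\tilde T$. The substitution matters because whitening rescales $\eta$ by a factor $1+O(\delta^2)$ that depends on the unknown error. To track its effect, define
$$\mu_{k,m}(U)=\mathbb E\big[\eta^mU^{(k+m)}(\eta)\big],\qquad k\ge3,\ m\ge0.$$
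We call $k+2m$ the *weight* of $\mu_{k,m}$. Let $\kappa(U)$ be the least weight of a nonzero $\mu_{k,m}(U)$, or $\infty$ if all vanish.

**Theorem 3.2 (Bias of treatment-first FastICA).** Suppose $J_\eta(U)\ne0$, and let $K$ be an integer with $3\le K\le\kappa(U)$. Put
$$P(z)=\sum_{k+2m=K}\frac{\mu_{k,m}(U)}{(k-1)!\,m!}\Big(-\frac{\mathbb Eu^2}{2}\Big)^m z^{k-1}.$$
Uniformly over nuisance errors of size $\delta$, the bias equals
$$\frac{\mathbb E[vP(u)]-\mathbb E[uv]\,\mathbb E[P'(u)]}{J_\eta(U)}+O(\delta^{K+1}).$$
If $\kappa(U)<\infty$, the worst-case bias has exact order $\delta^{\kappa(U)}$.

### 3.2 The Stein barrier

**Definition 3.3 (Stein order).** The *Stein order* $\kappa^*$ of $\eta$ is the least integer $K\ge2$ for which there are constants $a_{k,m}$ with
$$J_\eta(U)=\sum_{k\ge3,\ k+2m\le K}a_{k,m}\,\mu_{k,m}(U)\quad\text{for all smooth }U.\tag{3}$$
If no such identity exists, $\kappa^*=\infty$.

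For $K=2$ the sum is empty, and (3) is the Gaussian Stein identity. Our main result says that these identities are the only obstructions.

**Theorem 3.3 (Optimal order of robustness).**

1. If $\kappa^*<\infty$, every whitened estimator satisfies
$$\liminf_{\delta\to0}\ \delta^{-\kappa^*}\,\mathrm{Bias}_\Phi(\delta)>0.$$
2. For every integer $K$ with $3\le K\le\kappa^*$, treatment-first FastICA with a suitable contrast has $\mathrm{Bias}_\Phi(\delta)=O(\delta^K)$.

Thus no other choice of $\Phi$ improves on the best FastICA exponent. The law of the outcome noise does not enter the bound. In particular, non-Gaussian outcome noise cannot lift the Gaussian barrier, even though it makes the sources identifiable.

**Theorem 3.4 (Stein orders).**

1. Gaussian noise has $\kappa^*=2$. Every other law has $\kappa^*\ge5$.
2. If the characteristic function of $\eta$ has a rational logarithmic derivative, then $\kappa^*<\infty$. Standardized gamma laws have $\kappa^*=5$.
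3. Let $\eta$ have density proportional to $\exp(-|x/\alpha|^\beta)$. Then $\kappa^*=8/\beta-2$ if $2/\beta$ is an integer, and $\kappa^*=\infty$ otherwise.
4. If $\eta$ is uniform or its support is disconnected, then $\kappa^*=\infty$.

Thm. 3.3 fixes the contrast as $\delta\to0$. For Laplace noise, we can also bound the error of the FastICA equation when the contrast depends on $\delta$. If $u,v$ are uncorrelated, the treatment component at the true effect is $s=(\eta+u)/\sqrt{1+\mathbb Eu^2}$.

**Theorem 3.5 (Uniform Laplace barrier).** Let $\eta$ be Laplace. There is a universal constant $c_0>0$ such that, for every contrast $U$ and every $\delta\in(0,1]$,
$$\sup_{u,v}\big|\mathbb E[V_2U'(s)]\big|\ \ge\ c_0\,\delta^6\,\inf_{u}\big|\mathbb E[sU'(s)-U''(s)]\big|.$$
Here $u,v$ range over uncorrelated nuisance errors bounded by $\delta$.

The left side measures how far the true effect is from solving the FastICA equation. It can be made $o(\delta^6)$ only by letting the moment condition degenerate.

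### 3.3 Sampling error

**Proposition 3.6 (Estimation from $n$ observations).** Let the nuisance errors be nonrandom, with size $\delta_n\to0$. With probability tending to one, the sample version of (2) has a unique solution near the truth, and
$$\hat\theta_n=\theta+\Delta_\Phi+O_P(n^{-1/2}).$$
For treatment-first FastICA, $\sqrt n(\hat\theta_n-\theta-\Delta_\Phi)$ is asymptotically normal with mean zero and the OML variance $\mathbb E[\psi(\eta)^2]/J_\eta(U)^2$.

For $u=v=0$, this variance is known (Miettinen et al., 2017, Cor. 2). With finite $\kappa^*$, the proposition and Thm. 3.3 show that uniform root-$n$ consistency requires $\delta_n=O(n^{-1/(2\kappa^*)})$. For Laplace noise the threshold is $n^{-1/12}$.

### 3.4 ICA without the causal graph

Extracting the treatment noise first uses the causal graph. In the design of Reizinger et al., the graph enters only after unmixing. We now bound the accuracy of that design without restricting the size of the confounding or the form of the estimating equations.

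**Definition 3.4 (Blind ICA).** A *blind ICA method* assigns to the law of its input a complete set of uncorrelated, unit-variance linear components, unique up to order and signs. The components are unchanged by invertible affine transformations of the input.

This covers any criterion optimized over rotations of whitened data, wherever its optimum is unique. Examples are symmetric FastICA and the optimal transport method of Jha et al. (2026).

Let $X$ be symmetric about zero, with finite nonsingular covariance. Let $g(X)-u$ and $f(X)-v$ be affine in $X$, where $u,v$ are even, centered and square integrable. Write $V_1=\eta+u$, $V_2=\varepsilon+v$ and $r=\operatorname{Corr}(V_1,V_2)$, and assume $r\ne0$. The *mirror model* exchanges $(\eta,u)$ with $(\varepsilon,v)$. The noise variances may be any positive numbers here.

A component with coefficients $w_T,w_Y$ on $T,Y$ reports the effect $-w_T/w_Y$. We let an oracle choose the most accurate component. Let $\rho$ be its absolute error divided by the absolute bias of least squares. Let $\rho'$ be the same ratio in the mirror model.

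**Theorem 3.7 (Blind ICA retains half the bias).** Every blind ICA method applied to $(X,T,Y)$ or to $(V_1,V_2)$ satisfies
$$\rho+\rho'\ge1,\qquad \max(\rho,\rho')\ge\frac1{1+\sqrt{1-r^2}}>\frac12.$$

By Prop. 3.1, the local solution of symmetric FastICA on $(V_1,V_2)$ has $\rho+\rho'\to1$ when a fixed bounded pair $(u,v)$ is scaled to zero.

## 4 Worked Examples

We revisit two experimental settings of Reizinger et al. by calculation.

### 4.1 Demand estimation

**Setup.** The treatment noise is a random discount with finitely many values and nonzero excess kurtosis.

**Results.** For $U(x)=x^4$, Thm. 3.2 gives the treatment-first bias
$$\frac{\mathbb E[vu^3]-3\,\mathbb E[uv]\,\mathbb E[u^2]}{\mathbb E\eta^4-3}+O(\delta^5).$$
Extracting the outcome noise first instead gives bias $\mathbb E[uv]+O(\delta^3)$. The extraction order alone changes the exponent from 2 to 4. By Thm. 3.4, other contrasts reach every exponent.

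### 4.2 Nonlinear PLR with Laplace noise

**Setup.** Both noises are Laplace. At unit variance they satisfy
$$\mathbb Eh(\eta)-\tfrac12\mathbb Eh''(\eta)=h(0),\qquad \mathbb E[\eta h(\eta)]=\mathbb E\big[h'(\eta)+\tfrac12\eta h''(\eta)\big].\tag{4}$$

**Results.** Applying the second identity twice gives the barrier explicitly:
$$J_\eta(U)=\tfrac12\mu_{4,0}(U)+\tfrac14\mu_{4,1}(U).$$
For even $U$, all $\mu_{k,m}$ with odd $k$ vanish.

- For $U=\log\cosh$, (4) gives $J_\eta=\frac12\mathbb E[\eta U'''(\eta)]<0$ and $\mu_{4,0}=2(\mathbb E\operatorname{sech}^2\eta-1)<0$. The treatment-first exponent is exactly 4.
- For $U=x^6-15x^4$, we get $J_\eta=180$ and $\mu_{4,0}=0$. This contrast attains the optimal exponent 6.
- OML with $\psi(x)=x^j-\frac12j(j-1)x^{j-2}$ and odd $j\ge3$ has $\mathbb E\psi(\eta+z)=z^j$ and $\mathbb E[\eta\psi(\eta)]\ne0$. Its bias is $O(\delta^{j+1})$ for every such $j$.

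For a non-asymptotic example, let $X,\eta,\varepsilon$ be scalar Laplace variables of scale one, and let $f(x)=g(x)=\operatorname{ReLU}(2x)$. Then $u=v=|X|-1$ and $r=1/3$, and the model is its own mirror. By Thm. 3.7, every blind ICA method has population error at least $3-2\sqrt2\approx0.17$. This is 11% of the effect $\theta=1.55$ used by Reizinger et al. Their experiments draw the weights of $f$ and $g$ at random, whereas this example aligns them.

## 5 Discussion, Limitations, and Future Work

Treatment-first FastICA is a higher-order OML estimator evaluated at a whitened residual. It has the variance of OML, but its order of robustness is capped by the Stein order of the treatment noise. In practice, our results favor using the causal graph during source estimation, so that the treatment noise is extracted first.

Our lower bounds concern classes of ICA estimators and are not information-theoretic. Thm. 3.3 does not cover methods that avoid whitening, adapt the contrast to the data, or combine several moments nonlinearly, as high-order cumulants do. Thms. 3.2 and 3.3 describe the solution near the truth for small nuisance errors. They do not guarantee that a random start finds it (see Wei, 2014). It remains open to extend the uniform bound of Thm. 3.5 to every law of finite Stein order.

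## A Proofs

For random variables, $O(\delta^j)$ is meant in every $L^p$ with $p<\infty$. Constants may depend on $p$, the noise laws and $\Phi$ or $U$, but not on $(u,v)$. Smoothness and Hölder's inequality justify the Taylor remainders and the differentiation under expectations.

Since $\|X\|$ has no atoms, every bounded mean-zero law of $(u,v)$ is realized by functions of $\|X\|$. Since $f,g$ are unrestricted, all such errors occur in the model.

### A.1 Reduction to the true effect

**Lemma A.1.** For small $\delta$, the system (2) has a unique solution in a fixed neighborhood of zero, and $\Delta_\Phi=M/(J_\Phi+O(\delta))$. Here
$$M=\mathbb E\Phi\big(c(V_1-\tau V_2),\,c'V_2\big),\qquad \tau=\mathbb E[uv]/\mathbb EV_2^2,$$
with $c,c'$ normalizing the variances. Moreover,
$$\tau=\mathbb E[uv]+O(\delta^4),\qquad c=1-\tfrac12\mathbb Eu^2+O(\delta^4),\qquad c'=1-\tfrac12\mathbb Ev^2+O(\delta^4).\tag{5}$$

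*Proof.* The first equation in (2) gives
$$\tau=\frac{\mathbb E[uv]-\Delta\,\mathbb EV_1^2}{\mathbb EV_2^2-\Delta\,\mathbb E[uv]}.$$
Substitute this into $\mathbb E\Phi(s_T,s_Y)$ and call the result $F(\Delta)$. Let $F_0$ be its value when $u=v=0$. In that case
$$(s_T,s_Y)=\frac{(\eta+\Delta\varepsilon,\ \varepsilon-\Delta\eta)}{\sqrt{1+\Delta^2}},$$
so $F_0(0)=0$ and $F_0'(0)=-J_\Phi$.

On $[-1,1]$, both $F-F_0$ and $F'-F_0'$ are uniformly $O(\delta)$. Hence $F$ is strictly monotone on a fixed interval around zero and has one root there, of size $O(\delta)$. The mean value theorem gives $0=F(0)-\Delta_\Phi(J_\Phi+O(\delta))$, and $F(0)=M$.

Finally, (5) follows from $c^{-2}=1+\tau^2+\mathbb E(u-\tau v)^2$ and $c'^{-2}=1+\mathbb Ev^2$. ∎

### A.2 Proof of Proposition 3.1

By (5), the two arguments of $\Phi$ in $M$ are
$$\eta+u-\tfrac12\mathbb E[u^2]\eta-\mathbb E[uv]\varepsilon+O(\delta^3),\qquad \varepsilon+v-\tfrac12\mathbb E[v^2]\varepsilon+O(\delta^3).$$
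Expand around $(\eta,\varepsilon)$. The errors are centered and independent of the noises, so
$$M=C_\Phi\,\mathbb E[uv]+\tfrac12\mathbb E[u^2]\,\mathbb E[\partial_{11}\Phi-\eta\partial_1\Phi]+\tfrac12\mathbb E[v^2]\,\mathbb E[\partial_{22}\Phi-\varepsilon\partial_2\Phi]+O(\delta^3),\tag{6}$$
where $C_\Phi=\mathbb E[\partial_{12}\Phi-\varepsilon\partial_1\Phi]$. This proves the first claim.

For $\Phi=a\,yU'(x)-b\,xU'(y)$, the coefficients of $\mathbb Eu^2$ and $\mathbb Ev^2$ vanish. Also $C_\Phi=bJ_\varepsilon(U)$ and $J_\Phi=aJ_\eta(U)+bJ_\varepsilon(U)$. Lem. A.1 gives both formulas. ∎

### A.3 Proof of Theorem 3.2

Define
$$\Psi(c,z)=\mathbb EU'(c\eta+z),\qquad G(z)=\Psi(c,z)-\Psi(c,0)-z\,\partial_z\Psi(c,0).$$
Then $G(0)=G'(0)=0$ and $G''(z)=\mathbb EU'''(c\eta+z)$. The derivative $\partial_z^{k-3}\partial_c^m$ of the last expression at $(c,z)=(1,0)$ is $\mu_{k,m}$. Since $c-1=O(\delta^2)$, Taylor's theorem gives, for some constant $C$,
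$$G''(z)=\sum_{k+m\le K}\frac{\mu_{k,m}}{(k-3)!\,m!}z^{k-3}(c-1)^m+O\big((|z|+\delta^2)^{K-2}(1+|z|)^C\big).$$

Terms of weight below $K$ vanish. Integrate from zero once and twice, and evaluate at any random variable $\zeta=u+O(\delta^2)$. A term of weight $w$ contributes $O(\delta^{w-1})$ to $G(\zeta)$ and $O(\delta^{w-2})$ to $G'(\zeta)$. Using (5) in the terms of weight $K$, we obtain
$$G(\zeta)=P(u)+O(\delta^K),\qquad G'(\zeta)=P'(u)+O(\delta^{K-1}).\tag{7}$$

At the true effect, $s_T=c\eta+D$, where $D=D_0-c\tau\varepsilon$ and $D_0=c(u-\tau v)$. The pair $(V_2,D)$ is independent of $\eta$. Also, $V_2$ is centered and uncorrelated with $D$, because it is uncorrelated with both $s_T$ and $\eta$. Therefore
$$M/c'=\mathbb E[V_2\Psi(c,D)]=\mathbb E[V_2G(D)].$$
Since $\mathbb E[\varepsilon G(D_0)]=0$, this equals
$$\mathbb E[vG(D)]-c\tau\int_0^1\mathbb E\big[\varepsilon^2G'(D_0-tc\tau\varepsilon)\big]\,dt.$$
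By (5) and (7), the last expression is $\mathbb E[vP(u)]-\mathbb E[uv]\,\mathbb EP'(u)+O(\delta^{K+1})$. Its leading term is $O(\delta^K)$, so Lem. A.1 proves the expansion.

For sharpness, take $K=\kappa(U)$. Let $u_0$ be uniform on $[-1,1]$, and let $P_0$ be the polynomial $P$ for $u=u_0$. Distinct pairs $(k,m)$ of weight $K$ have distinct $k\ge3$, so $P_0$ is not affine. Let $v_0$ be the residual from regressing $P_0(u_0)$ on $(1,u_0)$, scaled by a positive constant so that $|v_0|\le1$. Then
$$\mathbb Ev_0=\mathbb E[u_0v_0]=0,\qquad \mathbb E[v_0P_0(u_0)]>0.\tag{8}$$
For $(u,v)=\delta(u_0,v_0)$, the leading term is $\delta^K\,\mathbb E[v_0P_0(u_0)]/J_\eta(U)\neq0$. ∎

### A.4 Proof of Theorem 3.3

**Lower bound.** Fix mean-zero $u_0,v_0$ bounded by one. Let $M(a,b)$ be the quantity in Lem. A.1 for $(u,v)=(au_0,bv_0)$. It is infinitely differentiable near the origin.

It suffices to choose $u_0,v_0$ so that $M$ has a nonzero Taylor coefficient of total degree at most $\kappa^*$. Indeed, the lowest nonzero homogeneous term is then nonzero at some $(a_0,b_0)\in[-1,1]^2$. Thus $|M(\delta a_0,\delta b_0)|$ is at least a positive constant times $\delta^{\kappa^*}$ for small $\delta$, and Lem. A.1 applies.

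Define a smooth $U$ by $U'(x)=\mathbb E\,\partial_2\Phi(x,\varepsilon)$. Then
$$J_\Phi=\mathbb E[\eta\partial_2\Phi-\partial_{12}\Phi]+\mathbb E[\partial_{12}\Phi-\varepsilon\partial_1\Phi]=J_\eta(U)+C_\Phi.$$

*Case 1: $C_\Phi\ne0$.* Take $v_0=u_0\neq0$. By (6), the coefficient of $ab$ is $C_\Phi\mathbb Eu_0^2\ne0$. Its degree is $2\le\kappa^*$.

*Case 2: $C_\Phi=0$.* Then $J_\eta(U)\ne0$, so (3) forces $K:=\kappa(U)\le\kappa^*$. Choose $u_0,v_0$ as in (8). Now $\tau=0$, the factor $c$ does not depend on $b$, and $c'=1+O(b^2)$. Consequently,
$$\partial_bM(a,0)=\mathbb E\big[v_0U'(c\eta+cau_0)\big]=\mathbb E[v_0G(cau_0)]=a^{K-1}\mathbb E[v_0P_0(u_0)]+O(|a|^K).$$
The second equality uses (8), and the third uses (7). The coefficient of $a^{K-1}b$ is therefore nonzero, and its degree is $K\le\kappa^*$.

**Upper bound.** Since $K-1<\kappa^*$, the linear functional $J_\eta$ is not in the span of the finitely many $\mu_{k,m}$ of weight at most $K-1$. It is therefore nonzero at some $U$ in their common kernel. This contrast has $\kappa(U)\ge K$, and Thm. 3.2 applies. ∎

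### A.5 Proof of Theorem 3.4

Let $\Lambda(z)=\mathbb Ee^{z\eta}$ for imaginary $z$. For $U'(x)=e^{zx}$, identity (3) reads
$$\Lambda'-z\Lambda=\sum a_{k,m}\,z^{k+m-1}\Lambda^{(m)}.\tag{9}$$
Conversely, (9) implies (3) for compactly supported $U'$ by Fourier inversion, and then for all smooth $U$ by truncation. Complex coefficients may be replaced by their real parts.

**Part 1.** The Gaussian case is Stein's identity. An identity of weight at most 4 involves only $m=0$. Then (9) makes $\Lambda$ the exponential of a polynomial. By Marcinkiewicz (1939), a nondegenerate characteristic function of this form is Gaussian.

The same argument justifies the entries $\infty$ in the OML column of Tab. 1. For non-Gaussian $\eta$, the functional $\mathbb E[\eta\psi(\eta)]$ is not a finite combination of the $\mathbb E\psi^{(j)}(\eta)$. Any finite number of the latter can therefore vanish while the former does not.

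**Part 2.** Suppose $A\Lambda'=B\Lambda$ for coprime polynomials $A,B$. Since $\Lambda(0)=1$, we have $A(0)\ne0$. After multiplying by a polynomial, we may assume $A=1-z^3A_1$. Since $\Lambda'/\Lambda=z+O(z^2)$, we then have $B=z+z^2B_1$. Hence
$$\Lambda'-z\Lambda=z^3A_1\Lambda'+z^2B_1\Lambda,$$
which has the form (9).

A standardized gamma law has $\Lambda'/\Lambda=z/(1-\gamma z)$ for some $\gamma\neq0$. This gives
$$\Lambda'-z\Lambda=\gamma z^2\Lambda+\gamma^2z^3\Lambda+\gamma^3z^3\Lambda'.$$
The three terms have weights 3, 4 and 5. Together with Part 1, this shows $\kappa^*=5$.

**Part 3, integer case.** Let $q=2/\beta$. The case $q=1$ is Gaussian, so assume $q\ge2$. Write $p$ for the density, $y=|x/\alpha|^\beta$, and $\vartheta=x\,\partial_x$.

The function $\bar p(x)=\int_x^\infty tp(t)\,dt$ is proportional to $\int_y^\infty w^{q-1}e^{-w}dw$. It is therefore $p$ times a polynomial of degree $q-1$ in $y$. The adjoint $\vartheta^*h=-(xh)'$ raises the degree of such a polynomial by exactly one. Thus $\bar p=R(\vartheta^*)p$ for a polynomial $R$ of degree $q-1$.

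Integration by parts, with boundary terms vanishing at zero and infinity, gives
$$\mathbb E[\eta h(\eta)]=\int h'\bar p=\mathbb E[(R(\vartheta)h')(\eta)].\tag{10}$$
Taking $h(x)=x$ shows $R(0)=1$. Write $R(t)=1+tR_1(t)$. Apply (10) first to $h=U'$ and then to $h=(R_1(\vartheta)U'')'$. Since $\partial_x\vartheta=(\vartheta+1)\partial_x$, we get
$$J_\eta(U)=\mathbb E\big[\eta\,(R_1(\vartheta)U'')'(\eta)\big]=\mathbb E\big[(R(\vartheta)R_1(\vartheta+2)U^{(4)})(\eta)\big].$$
The operator on the right has degree $2q-3$ in $\vartheta$, so it is a combination of $x^m\partial_x^m$ with $m\le2q-3$. This is an identity (3) with $k=4$, and $\kappa^*\le4q-2$.

For the reverse inequality, test any identity (3) on $U'(x)=x^{n-1}$, with $n\to\infty$ through even integers. The even moments are $\nu_n\propto\alpha^n\Gamma((n+1)/\beta)$, so $\nu_{n-k}/\nu_n\asymp n^{-qk/2}$ for even $k$. Therefore
$$J_\eta(U)=\nu_n-(n-1)\nu_{n-2}\sim\nu_n.$$
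Meanwhile, $\mu_{k,m}(U)$ vanishes for odd $k$ and is $O(n^{k+m-1-qk/2}\nu_n)$ for even $k$. The identity must contain a term with even $k\ge4$ and
$$m\ge1+k(q-2)/2\ge2q-3.$$
Its weight is at least $4q-2=8/\beta-2$.

**Part 3, non-integer case.** Suppose $2\notin\beta\mathbb Z$ and that (3) holds. Testing with $U'$ compactly supported in $(0,\infty)$ gives
$$xp+p'=\sum(-1)^{k+m-1}a_{k,m}\,(x^mp)^{(k+m-1)}\quad\text{on }(0,\infty).\tag{11}$$
Let $\mathcal M_t$ consist of $p$ times finite linear combinations of powers of $x$ with exponents in $t+\beta\mathbb Z$. Differentiation maps $\mathcal M_t$ into $\mathcal M_{t-1}$. The spaces belonging to distinct cosets are linearly independent.

We have $xp\in\mathcal M_1$ and $p'\in\mathcal M_{-1}$, and these cosets differ. The $(k,m)$ term lies in $\mathcal M_{1-k}$. The $\mathcal M_{-1}$ part of (11) is thus $p'=F''$, where
$$F=\sum_{k-2\in\beta\mathbb Z}(-1)^{k+m-1}a_{k,m}\,(x^mp)^{(k+m-3)}\in\mathcal M_1.$$
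Since $p,F,F'$ vanish at infinity, $F(x)=-\int_x^\infty p$. Hence $F/p$ has a finite nonzero limit at zero. A finite combination of powers has such a limit only if it contains the exponent zero. This requires $1\in\beta\mathbb Z$, which contradicts $2\notin\beta\mathbb Z$.

**Part 4.** In both cases we give a contrast with $J_\eta(U)>0$ and all $\mu_{k,m}(U)=0$. This rules out (3).

If the support has a gap around $x_0$, let $U'$ rise smoothly from 0 to 1 strictly inside the gap. Every derivative of $U'$ vanishes on the support, while $J_\eta(U)=\mathbb E[\eta\mathbf 1\{\eta>x_0\}]>0$.

If $\eta$ is uniform on $[-\sqrt3,\sqrt3]$, let $U'$ be a nonzero, nonnegative smooth bump in $(0,1)$. Then $\mathbb EU'''(c\eta+z)=0$ near $(c,z)=(1,0)$, so all $\mu_{k,m}$ vanish. Also $J_\eta(U)=\mathbb E[\eta U'(\eta)]>0$. ∎

### A.6 Proof of Theorem 3.5

All constants in this proof are universal. Let $\mathsf B$ be the supremum and $\mathsf J$ the infimum in the statement. We may assume $\mathsf J>0$. Put $L=\delta/2$ and
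$$I=\{c>0: L^2/4\le1-c^2\le L^2/2\},$$
an interval of length comparable to $L^2$.

Let $c\in I$, and let $Z\in[-L,L]$ be centered with variance $1-c^2$. The error $u=Z/c$ is bounded by $\delta$ and gives $s=c\eta+Z$. We use $\Psi$ from §A.3.

**Step 1: a bound from $\mathsf B$.** Let $\varphi$ be a nonzero bounded function on $[-L,L]$ with $\int\varphi=\int z\varphi=0$. With probability one half, draw $Z$ uniformly from $[-L,L]$ and set $v=\delta\varphi(Z)/\|\varphi\|_\infty$. Otherwise, set $v=0$ and $Z=\pm z_0$ with equal probability. Here $z_0^2=2(1-c^2)-L^2/3\in(0,L^2)$, which gives the required variance.

The errors $u,v$ are centered and uncorrelated, and $\mathbb E[V_2U'(s)]=\mathbb E[v\Psi(c,Z)]$. Hence
$$\Big|\int\varphi(z)\Psi(c,z)\,dz\Big|\le2\|\varphi\|_\infty\mathsf B\qquad(c\in I).\tag{12}$$

**Step 2: an expression for the moment condition.** Fix two smooth even densities with compact support in $(-1,1)$ and variances $1/4$ and $1/2$. Dilate both by $L$, and let $p_c$ be their mixture with variance $1-c^2$. For $j\le3$,
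$$\|p_c^{(j)}\|_\infty=O(L^{-j-1}),\qquad \|\partial_cp_c^{(j)}\|_\infty=O(L^{-j-3}).$$
Let $J(c)=\mathbb E[sU'(s)-U''(s)]$ when $Z\sim p_c$. The two identities in (4) give
$$\Psi-\tfrac{c^2}2\partial_z^2\Psi=U'(z),\qquad \mathbb E[c\eta\,U'(c\eta+z)]=c^2\partial_z\Psi+\tfrac{c^3}2\partial_c\partial_z\Psi.$$
The second yields
$$J(c)=\frac{c^3}2\int p_c\,\partial_c\partial_z\Psi\,dz+\int\big(zp_c+(1-c^2)p_c'\big)\Psi\,dz.$$
The function $zp_c+(1-c^2)p_c'$ is $O(1)$ and orthogonal to $1$ and $z$. By (12), the last integral is $O(\mathsf B)$.

The first identity gives $\partial_c\Psi=\partial_c(\frac{c^2}2\partial_z^2\Psi)$. Integrating by parts three times in $z$, we find
$$\frac{2J(c)}{c^3}=-\int p_c'''\,\partial_c\Big(\frac{c^2}2\Psi\Big)dz+O(\mathsf B).$$

**Step 3: averaging over $c$.** Integrate over $I$, and integrate by parts in $c$. Both $p_c'''$ and $\partial_cp_c'''$ are orthogonal to $1$ and $z$, so (12) applies to them. The boundary terms are $O(L^{-4}\mathsf B)$, and the remaining integral is $O(|I|L^{-6}\mathsf B)$. Thus
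$$\Big|\int_I\frac{2J(c)}{c^3}\,dc\Big|=O(L^{-4}\mathsf B).$$
The function $J(c)$ is continuous and $|J(c)|\ge\mathsf J>0$, so it has constant sign. The left side is at least $2|I|\mathsf J$. This proves $\mathsf B\ge c_0\delta^6\mathsf J$. ∎

### A.7 Proof of Proposition 3.6

Let $\xi=(\Delta,\tau,c,c',t,t')$, and set $s_T=c(V_1-\tau V_2)-t$ and $s_Y=c'(V_2-\Delta V_1)-t'$. The estimator sets the sample mean of
$$H_\xi=\big(\Phi(s_T,s_Y),\ s_Ts_Y,\ s_T^2-1,\ s_Y^2-1,\ s_T,\ s_Y\big)$$
to zero.

At $u=v=0$ and $\xi_0=(0,0,1,1,0,0)$, the Jacobian $A$ of $\mathbb EH_\xi$ is block triangular. Its leading $2\times2$ block has determinant $J_\Phi$, and its other diagonal entries are $2,2,-1,-1$. So $A$ is invertible.

The derivatives of $H_\xi$ have polynomial envelopes with uniformly bounded moments. The sample Jacobian therefore converges in probability to the Jacobian for $u=v=0$, uniformly near $\xi_0$. The population root $\xi_n$ tends to $\xi_0$, and the sample mean satisfies $\mathbb E_nH_{\xi_n}=O_P(n^{-1/2})$.

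With probability tending to one, $\xi\mapsto\xi-A^{-1}\mathbb E_nH_\xi$ is thus a contraction of a small fixed ball. Its fixed point satisfies
$$\hat\xi-\xi_n=-(A^{-1}+o_P(1))\,\mathbb E_nH_{\xi_n}.$$
This proves the first claim.

For treatment-first FastICA, replacing $\Phi$ by $y\psi(x)$ leaves the roots unchanged. The first row of $A$ becomes $(-J_\eta(U),0,\dots,0)$. The first coordinate of $H_{\xi_n}$ is centered and converges in $L^2$ to $\varepsilon\psi(\eta)$. Hence
$$\hat\theta_n-\theta-\Delta_\Phi=\mathbb E_n[\varepsilon\psi(\eta)]/J_\eta(U)+o_P(n^{-1/2}).$$
The central limit theorem completes the proof. ∎

### A.8 Proof of Theorem 3.7

In both models, the observed vector is an invertible affine image of $(X,V_1,V_2)$. The method therefore returns the same components in both. A component $w^\top X+w_1V_1+w_2V_2$ has error $|w_1/w_2|$ in the original model and $|w_2/w_1|$ in the mirror model.

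**Step 1: removing the covariates.** Let $S$ act on linear functions of $(X,V_1,V_2)$ by changing the sign of $X$. This change preserves the joint law, so $S$ permutes the components up to sign.

The map $s\mapsto(s+Ss)/2$ deletes the covariate term of a component. Components in the same orbit have parallel images, and components in different orbits have orthogonal images. The images span the plane of $V_1,V_2$, so the nonzero ones lie on exactly two orthogonal lines. For input $(V_1,V_2)$, this conclusion holds by definition.

**Step 2: the whitening constraint.** Let $\bar V_i$ be $V_i$ scaled to unit variance. After a sign change we may assume $r>0$. Order the two lines so that they are spanned by
$$\bar V_2-t\bar V_1\quad\text{and}\quad\bar V_1-t'\bar V_2,\qquad |tt'|\le1.$$
The first line is the most accurate in the original model, and the second is the most accurate in the mirror model. Least squares has bias $\mathbb E[V_1V_2]/\mathbb EV_1^2$ in the original model, with the indices exchanged in the mirror model. Hence $\rho=|t|/r$ and $\rho'=|t'|/r$. Orthogonality of the lines means
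$$t+t'=r(1+tt').$$

Suppose $tt'<0$, say $t'<0$. Then $t=(r+|t'|)/(1+r|t'|)\ge r$, and both claims follow.

Otherwise $t,t'\ge0$ and $t+t'\ge r$, which is the first claim. The function $(t+t')/(1+tt')$ is strictly increasing in each variable on $[0,1)^2$. It equals $r$ when $t=t'=r/(1+\sqrt{1-r^2})$. So $t$ and $t'$ cannot both be smaller than this value, which is the second claim. ∎
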